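# How robust can a volatility estimator be?

Claude

*Autonomous unpublished manuscript*

A latent log price $X$ is observed through an unknown Markov kernel whose mean $f(x)$ is known only to lie within $\alpha$ of $x$. We ask how accurately the integrated volatility of $X$ itself, rather than that of $f(X)$, can then be recovered. We assume bounded drift, volatility bounded above and below, and sub-Gaussian errors. In the limit of infinitely frequent sampling, the minimax error is of exact order $\alpha^{6/7}$. The upper bound holds for every right-continuous $f$, and it holds uniformly in finite samples of polynomial size in $1/\alpha$ when $f$ is nondecreasing. It is attained by a corrected harmonic mean of level-crossing counts. The lower bound holds already for smooth increasing $f$. By contrast, every quadratic form in the returns with nonrandom coefficients, including the two scales realized volatility, has worst-case error at least $\alpha^{2/3}/10$.

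## 1. Introduction

Much is known about estimating integrated volatility from prices that carry centered errors. The two scales realized volatility (TSRV) of Zhang *et al.* [23] is consistent, and the rate $n^{-1/4}$ is reached by Zhang [22], Barndorff-Nielsen *et al.* [1] and Jacod *et al.* [8]. Errors that are not centered have been treated when their mechanism is specified. For rounding, see Delattre and Jacod [3], Rosenbaum [21], Li and Mykland [12] and Li *et al.* [14]. For other structural models, see Large [10], Robert and Rosenbaum [20] and Li *et al.* [13].

Li and Mykland [11] considered an arbitrary mechanism. In their model the latent log price is an Itô process,

$$dX_t=\mu_t\,dt+\sigma_t\,dB_t,\qquad 0\le t\le 1. \tag{1}$$

Given $X$, the observations $Y_{t_i}$ at the times $t_i=i/n$ are independent, with laws $Q(X_{t_i},dy)$ for some Markov kernel $Q$. Put

$$f(x)=\int y\,Q(x,dy). \tag{2}$$

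They showed that for smooth $f$ the TSRV converges to $\langle f(X),f(X)\rangle_1$ instead of $V=\langle X,X\rangle_1$. They also showed that the former can be arbitrarily large when the contamination approaches pure rounding, and they remarked that the model alone cannot tell which of the two volatilities is the true one.

Even under pure rounding, however, $f(x)$ stays close to $x$. It is only the derivative of $f$ that misbehaves. An analyst who knows nothing about the mechanism will often still accept that the systematic pricing error is at most about a tick, that is,

$$|f(x)-x|\le\alpha\qquad\text{for all }x. \tag{3}$$

How well can $V$ be estimated if (3) is essentially all that is known about $f$?

Under the boundedness conditions of Section 2.1, the answer for $n\to\infty$ is $\alpha^{6/7}$. In Section 2 we construct an estimator with this accuracy for all right-continuous $f$. In Section 3 we show that no estimator does better, and that quadratic estimators with nonrandom tuning cannot beat $\alpha^{2/3}$. For comparison, when a diffusion is known to be rounded to a regular grid of mesh $\alpha$, Rosenbaum [21] obtains the accuracy $\alpha\vee n^{-1/2}$. We know of no earlier result for an unknown $f$ subject only to (3).

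Several ingredients are classical. Crossings are used to estimate volatility by Large [10], Robert and Rosenbaum [20] and, for a known irregular grid, Fukasawa and Rosenbaum [5]. Local averaging of the observations is as in Jacod *et al.* [8]. Harmonic means are familiar from one-dimensional homogenization; see Pavliotis and Stuart [17]. Our bias correction reflects the quadratic variation of local time in the space variable (Perkins [18]; Chen *et al.* [2]). The balance of errors and the use of random signs in the lower bound parallel the theory of quadratic functionals in white noise (Donoho and Nussbaum [4]; Ingster and Suslina [7]).

## 2. Robustness without smoothness

### 2.1. Setup

Fix $K\ge2$ and let $0<\alpha<1$. We suppose that $X_0$ is nonrandom and that $\mu$ and $\sigma$ are continuous adapted processes with

$$|\mu_t|\le K,\qquad K^{-1}\le\sigma_t\le K. \tag{4}$$

No modulus of continuity is imposed, and $\sigma$ may depend on $B$ in any adapted way. For the random part of the contamination we assume

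$$\int \exp\{(y-f(x))^2/K^2\}\,Q(x,dy)\le2\qquad\text{for all }x. \tag{5}$$

**Definition 1.** *$\mathcal P(\alpha)$ is the class of models $(X,Q)$ that satisfy (3)–(5) and have right-continuous $f$. The subclass in which $f$ is nondecreasing is denoted by $\mathcal P^{\uparrow}(\alpha)$.*

If the conditions on $Q$ hold only on a closed interval, we can redefine $Q$ outside it by translation. Our upper bounds then apply on the event that $X$ stays in the interval. This covers the case study of [11], where a $N(0,\gamma^2)$ error is added to $X$ and the price is then rounded to a positive multiple of a tick $\Delta$. There $f$ is nondecreasing and $|f(x)-x|\le \Delta e^{-x+\gamma^2/2}$, a bound that does not deteriorate as $\gamma\to0$.

### 2.2. An estimator of $\langle X,X\rangle_1$: harmonic means of crossing counts

Divide the observations into consecutive windows, each with between $\lfloor\sqrt n\rfloor$ and $2\lfloor\sqrt n\rfloor$ members. Let $\bar Y_1,\bar Y_2,\dots$ be the window averages. Choose an integer $m\ge1$ and put

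$$\delta=m^{-3},\qquad w=m\delta=m^{-2}. \tag{6}$$

For a shift $s$, consider the levels $c_k=s+k\delta$, $k\in\mathbb Z$. For $i=1,2$, let $\hat U_{k,i}(s)$ be the number of upcrossings of $[c_k,c_{k+i}]$ by the sequence $(\bar Y_l)$. An upcrossing is a passage from a value $\le c_k$ to a value $\ge c_{k+i}$.

We group the levels into blocks of $m$. For an array $U=(U_{k,i})$ and $b\in\mathbb Z$, define

$$H_{b,i}=\sum_{k=bm}^{bm+m-1}\frac1{U_{k,i}},\qquad 
\Phi_b(U)=w^2\left(\frac{2}{\max(H_{b,2}-H_{b,1},\,H_{b,1}/2)}+\frac23\right) \tag{7}$$

if the $2m$ counts involved are all positive, and $\Phi_b(U)=0$ otherwise. With $\Phi=\sum_b\Phi_b$, the estimator is

$$\hat V_{n,m}=\frac1\delta\int_0^\delta\min\{\Phi(\hat U(s)),K^2\}\,ds. \tag{8}$$

The integrand is a step function of $s$.

**Theorem 1.** *There are constants $C,c>0$, depending only on $K$, such that the following hold whenever $1\le m\le\alpha^{-2/7}$.*

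*(a) For every model in $\mathcal P(\alpha)$,*

$$\limsup_{n\to\infty}\mathrm E|\hat V_{n,m}-V|\le Cm^{-3}.$$

*(b) For every $n\ge2$,*

$$\sup_{\mathcal P^\uparrow(\alpha)}\mathrm E|\hat V_{n,m}-V|\le Cm^{-3}+Cn\exp(-c\sqrt n/m^{12}).$$

The choice $m=\lfloor\alpha^{-2/7}\rfloor$ gives the bound $C\alpha^{6/7}$ in (a). In (b), the choice $m=1\vee\lfloor\min\{\alpha^{-2/7},(n/\log^4n)^{1/24}\}\rfloor$ gives

$$\sup_{\mathcal P^\uparrow(\alpha)}\mathrm E|\hat V_{n,m}-V|\le C\big(\alpha^{6/7}+n^{-1/8}\sqrt{\log n}\,\big). \tag{9}$$

We do not claim that the second term of (9) is optimal.

The following heuristic explains the construction. Let $L^x$ be the local time of $X$, so that $V=\int L^x\,dx$.

- An observed cell $[c_k,c_{k+1}]$ corresponds to a latent interval of unknown length $d_k=\delta+O(\alpha)$, which is upcrossed about $L/(2d_k)$ times. Adding the counts produces $\sum 1/d_k$ and a bias of order $\alpha^2/\delta^2$.
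- Adding the *reciprocals* of the counts produces $\sum d_k$, in which the unknown errors telescope. The bias falls to order $\alpha^2/w^2$. If $f$ is not monotone, the latent intervals leave gaps, and the difference $H_{b,2}-H_{b,1}$ restores the telescoping.
- We now have the harmonic mean of $L$ over a block in place of its arithmetic mean. Because $x\mapsto L^x$ has quadratic variation $4L^x\,dx$, the two differ on average by $2w/3$, whatever the volatility may be. This is the source of the $2/3$ in (7).
- About $1/w$ centered errors of size $w^2$ remain, with a total of order $w^{3/2}$. This equals $\alpha^2/w^2$ when $w=\alpha^{4/7}$.

### 2.3. Proof of Theorem 1

A change of measure and of time will reduce the problem to a Brownian motion observed up to a stopping time. We begin with that setting. The main difficulty is that the stopping time is arbitrary, so that the errors of different blocks need not be independent or exactly centered.

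Until the end of the proof of Proposition 1, $W$ is a Brownian motion from $0$ with respect to some filtration, and $V\le K^2$ is a stopping time. Let $L^a_t$ be the jointly continuous local time of $W$ and let $\mathcal R=\{W_t:t\le V\}$. We call a point $a$ *$r$-near* if its distance from $\mathcal R$ is at most $3r$. A process written without a time index is evaluated at $V$, and $\tau$ always denotes a stopping time with $\tau\le V$. Constants may depend on $K$ and on the exponents $p,\kappa,\theta$ below, but on nothing else. Terms $O(\cdot)$ have nonrandom constants.

For $a<a'$, put $D_t(a,a')=2\int_0^t1_{(a,a']}(W)\,dW$. Tanaka's formula gives

$$|L_t^{a'}-L_t^a-D_t(a,a')|\le2(a'-a). \tag{10}$$

Let $U_t(v,u)$ be the number of upcrossings of $[v,u]$ by $W$ up to time $t$. Let $\chi$ be the indicator that an upcrossing is in progress and $W>v$. It vanishes unless $W\in(v,u]$. Apply Tanaka's formula to $(W-v)^+$ over the upcrossing intervals, as in Revuz and Yor ([19], Chapter VI, §1). This gives

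$$\Big|2(u-v)U_t(v,u)-L_t^v-2\int_0^t\chi\,dW\Big|\le2(u-v). \tag{11}$$

For $t\le V$, the left sides of (10) and (11) vanish if the interval concerned does not meet $\mathcal R$. Finally, $\|L^a\|_{2p}\le C$ by Tanaka's formula, and $\mathrm P(a\in\mathcal R)$ has a Gaussian tail in $a$. Hence

$$\|L^a\|_p\le Ce^{-|a|}. \tag{12}$$

**Lemma 1.** *If $p\ge1$ and $|y-a|\le3r$, then $\|L^y_\tau+r\|_p\le C\|L^a_\tau+r\|_p$.*

**Proof.** Let $S=\sup_{|y-a|\le3r}\|L^y_\tau\|_p$, which is finite. The time spent in $[a-3r,a+3r]$ before $\tau$ has $L^p$ norm at most $6rS$. By (10) and the Burkholder–Davis–Gundy (BDG) inequality, $S\le\|L_\tau^a\|_p+6r+C\sqrt{rS}$. The claim follows. $\square$

**Definition 2.** *Let $\beta\in\{\frac12,1,\frac32\}$. A process $\xi$ has order $(A,\beta)$ at $(a,r)$ if*

$$\|\xi_\tau\|_p\le C_pA\,\|L^a_\tau+r\|_{\beta p}^{\beta}\qquad\text{for all }p\ge4\text{ and all }\tau .$$

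*A stochastic integral with respect to $W$ lives at $(a,r)$ if its integrand vanishes unless $W\in(a,a+3r]$.*

For a martingale, the Doob and BDG inequalities allow us to replace $\xi_\tau$ in this definition by $\sup_{t\le\tau}|\xi_t|$ or by $\langle\xi,\xi\rangle_\tau^{1/2}$.

**Lemma 2.** *(i) A stochastic integral whose integrand is bounded, and vanishes unless $W$ is in a given subinterval of $[a,a+3r]$ of length $l$, has order $(\sqrt l,\frac12)$ at $(a,r)$.*

*(ii) If the stochastic integrals $M,M'$ have orders $(A,\beta)$ and $(A',\beta')$ at $(a,r)$, with $\beta+\beta'\le\frac32$, then $MM'-\langle M,M'\rangle$ has order $(AA',\beta+\beta')$ there.*

*(iii) Suppose that $M_i$ lives at $(a+ir,r)$ and has order $(A,\beta)$ there, for $0\le i<N$. Then $\sum_iM_i$ lives at $(a,Nr)$ and has order $(A\sqrt N,\beta)$ there.*

*(iv) Let $r\le1$ and $0<\kappa<\frac12$. If $\xi$ has order $(A,\beta)$ at $(a,r)$, then*

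$$\Xi=\frac{|\xi_V|}{A(L^a+r)^{\beta-\kappa}}\,1_{\{a\text{ is }r\text{-near}\}}\qquad\text{satisfies}\qquad\|\Xi\|_p\le Ce^{-|a|}.$$

**Proof.** Part (i) follows from the occupation formula and Lemma 1.

For (ii), the process equals $\int M\,dM'+\int M'\,dM$. The root quadratic variation of the first integral is at most $\sup|M|\,\langle M',M'\rangle^{1/2}$. Use Hölder's inequality with the exponents $p(\beta+\beta')/\beta$ and $p(\beta+\beta')/\beta'$. The second integral is treated in the same way.

For (iii), at most three integrands are nonzero at any time. The quadratic variation of the sum is therefore at most $3\sum_i\langle M_i,M_i\rangle$, and Lemma 1 applies with $Nr$ in place of $r$.

For (iv), take a dyadic $\eta\in[r,1]$ and $\tau=V\wedge\inf\{t:L_t^a>\eta\}$. On the event $\{\eta/2<L^a+r\le\eta\}$ we have $\tau=V$, so this event contributes at most $C\eta^\kappa$ to $\|\Xi\|_{2p}$. The event $\{L^a+r>1\}$ contributes at most $C$, by (12). Thus $\|\Xi\|_{2p}\le C$. Now use the Cauchy–Schwarz inequality and the Gaussian tail of the probability that $a$ is $r$-near. $\square$

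We next show that few visited levels have small local time.

**Lemma 3.** *Let $r\le1$, $\Gamma=a_0+r\mathbb Z$ and $0\le\theta<1$. Then*

$$\Big\|\sum_{a\in\Gamma,\ a\ r\text{-near}}r\,(L^a+r)^{-\theta}\Big\|_p\le C .$$

**Proof.** The terms with $L^a+r>1$ add up to at most $|\mathcal R|+7$. Split the others according to the dyadic size of $L^a+r$. It then suffices to prove, for every $\kappa>0$ and $\eta\in[r,1]$, that

$$\big\|r\,\#\{a\in\Gamma:\ a\text{ is }r\text{-near},\ L^a\le\eta\}\big\|_p\le C\eta^{1-\kappa}. \tag{13}$$

By symmetry we consider only $a\ge0$. Let $T_y$ be the hitting time of $y\ge0$ and put

$$G_y=r\,\#\{a\in\Gamma\cap[0,y]:L^a_{T_y}\le\eta\}.$$

By the first Ray–Knight theorem ([19], Theorem XI.2.2), $(L_{T_y}^{y-z})_{0\le z\le y}$ has the law of the squared modulus of a planar Brownian motion from $0$. From any starting point, planar Brownian motion is in a given disc of radius $\sqrt\eta$ at time $z$ with probability at most $\min(1,\eta/(2z))$. For integer $p$, expand $G_y^p$, order the $p$ grid points and use the Markov property. This gives

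$$\mathrm EG_y^p\le p!\Big(r+\int_0^y\min\Big(1,\frac{\eta}{2z}\Big)dz\Big)^p\le C\eta^p\log^p(2+y/\eta).$$

Let $y^*$ be the largest multiple of $\eta$ in $\mathcal R$. The nonnegative points contribute at most $G_{y^*}+5\eta$ to the variable in (13). Moreover,

$$\mathrm EG_{y^*}^p\le\sum_{y=0,\eta,2\eta,\dots}\|G_y\|_{2p}^p\,\mathrm P(y\in\mathcal R)^{1/2}\le C\eta^{p-1}\log^p(2/\eta).$$

Since $p$ can be taken arbitrarily large, (13) follows. $\square$

The next lemma supplies the cancellation between blocks. The weights in it are not predictable, and a first-order chaining argument would lose a logarithm. We therefore expand to second order, an idea from the theory of rough paths (Lyons [16]; Gubinelli [6]).

**Lemma 4.** *Let $w\le1$ and $a_b=a_0+bw$. Suppose that $M_b$ lives at $(a_b,w)$ and has order $(A,1)$ there, for all $b\in\mathbb Z$. Then*

$$\Big\|\sum_b\frac{M_b}{L^{a_b}+w}\Big\|_2\le\frac{CA}{\sqrt w}.$$

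**Proof.** We may take $A=\sqrt w$. Call the numbers $2^iw\le1$, $i\ge0$, *scales*, and let $r_*$ be the largest. For a scale $r$ and $a\in\Gamma_r=a_0+r\mathbb Z$, put

$$M_{a,r}=\sum_{a\le a_b<a+r}M_b,\qquad S_r=\sum_{a\in\Gamma_r}\frac{M_{a,r}}{L^a+r},\qquad 
\mathcal N_r=\sum_{a\in\Gamma_r,\ a\ r\text{-near}}\frac r{L^a+r}.$$

Lemma 3 gives $\|\mathcal N_r\|_p\le Cr^{-\kappa}$ for all $p$ and all $\kappa>0$. By Lemma 2(iii), $M_{a,r}$ has order $(\sqrt r,1)$ at $(a,r)$. Hence $\|S_{r_*}\|_2\le C$ by Lemma 2(iv). It remains to show that

$$\|S_r-S_{2r}\|_2\le Cr^{1/4}\qquad\text{for every scale }r<r_*. \tag{14}$$

Fix such an $r$. For $a\in\Gamma_{2r}$, put $\Pi_{a,2r}=D(a,a+r)M_{a+r,r}$. The two factors have zero covariation. By Lemmas 1 and 2, $\Pi_{a,2r}$ therefore lives at $(a,2r)$ and has order $(r,\frac32)$ there. For a scale $R\ge2r$ and $a\in\Gamma_R$, let $\Pi_{a,R}$ be the sum of the $\Pi_{a',2r}$ with $a\le a'<a+R$. It has order $(\sqrt{rR},\frac32)$ at $(a,R)$. Put

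$$S'_R=\sum_{a\in\Gamma_R}\frac{\Pi_{a,R}}{(L^a+R)^2}.$$

By Lemma 2(iv), $\|S'_{r_*}\|_2\le C\sqrt r$.

Let $\Theta\ge1$ be the smallest number such that

$$|D(a,a+R)|\le\Theta\sqrt{R(L^a+R)},\quad |M_{a,R}|\le\Theta\sqrt R\,(L^a+R),\quad|\Pi_{a,R}|\le\Theta\sqrt{rR}\,(L^a+R)^{3/2}$$

for all scales $R\ge r$ (for $\Pi$, $R\ge2r$) and all $a\in\Gamma_R$. Bounding a maximum by a sum and using Lemma 2(iv), we get $\mathrm E\Theta^p\le Cr^{-\kappa p-1}$. As $p$ and $\kappa$ are arbitrary, $\|\Theta\|_p\le Cr^{-\kappa}$ for all $p$ and all $\kappa>0$. We write $\prec$ for an inequality that holds up to a constant times a fixed power of $\Theta$.

For a scale $R$ with $r\le R<r_*$ and $a\in\Gamma_{2R}$, put

$$x=L^a+2R,\qquad x'=L^a+R,\qquad x''=L^{a+R}+R.$$

By (10), $x''-x=D(a,a+R)+O(R)$, so $|x''-x|\le C\Theta\sqrt{Rx}$. In particular, $x''\prec x$. We also have $x\prec x''$, because either $x''\ge x/2$ or $x\le4C^2\Theta^2R\le4C^2\Theta^2x''$.

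First take $R=r$. Then

$$S_r-S_{2r}=\sum_{a\in\Gamma_{2r}}\Big\{M_{a,r}\Big(\frac1{x'}-\frac1x\Big)+M_{a+r,r}\Big(\frac1{x''}-\frac1x\Big)\Big\},$$

and only $2r$-near points contribute. Both martingales are $\prec\sqrt r\,x$ in absolute value, while

$$\Big|\frac1{x'}-\frac1x\Big|\prec\frac r{x^2},\qquad\Big|\frac1{x''}-\frac1x+\frac{D(a,a+r)}{x^2}\Big|\prec\frac r{x^2}.$$

Consequently $|S_r-S_{2r}+S'_{2r}|\prec\sqrt r\,\mathcal N_{2r}$.

Now take $R\ge2r$. Both $x'^{-2}$ and $x''^{-2}$ differ from $x^{-2}$ by $\prec\sqrt{Rx}/x^3$. The same decomposition gives

$$|S'_R-S'_{2R}|\prec\sum_{a\in\Gamma_{2R},\ a\ 2R\text{-near}}\sqrt{rR}\,x^{3/2}\,\frac{\sqrt{Rx}}{x^3}\le\sqrt r\,\mathcal N_{2R}.$$

There are $O(\log(2/r))$ such scales. Hence $\|S_r-S_{2r}\|_2\le Cr^{1/2-\kappa}\log(2/r)$ for every $\kappa>0$, which proves (14). $\square$

We can now analyze $\Phi$ when the crossing thresholds are displaced in an arbitrary nonrandom way. Put $\rho=m^{-7/2}$, so that $\rho^2/w^2=w^{3/2}=\delta$.

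**Proposition 1.** *There is an absolute constant $m_0$ such that the following holds for $m\ge m_0$ and $s\in\mathbb R$. Let $u'_k\le u_k$ and $v_k\le v'_k$ be nonrandom numbers within $2\rho$ of $c_k$. Put*

$$U_{k,i}=U_V(v_k,u_{k+i}),\qquad U'_{k,i}=U_V(v'_k,u'_{k+i}),\qquad g_k=u_k-u'_k+v'_k-v_k.$$

*Then, with the maximum taken over integer arrays,*

$$\Big\|\max_{U\le\tilde U\le U'}|\Phi(\tilde U)-V|\Big\|_2\le C\delta+C\sum_kg_ke^{-|c_k|}.$$

**Proof.** *Step 1: notation for one block.* Fix $b$, and let $j=(k,i)$ run over its $2m$ indices. Put $a=a_b=c_{bm}-\delta$ and $x=x_b=L^a+w$. For large $m$, all the intervals of the block lie in $(a,a+2w]$. Define

$$d_j=u_{k+i}-v_k,\qquad w_b=\sum_j(-1)^id_j,\qquad\pi_j=\frac{(-1)^id_j}{w_b},\qquad\ell_j=2d_jU_j,\qquad\lambda_b=\sum_j\pi_j\ell_j .$$

Since $d_{k,2}-d_{k,1}=u_{k+2}-u_{k+1}$, we have

$$w_b=u_{bm+m+1}-u_{bm+1}=w+O(\rho). \tag{15}$$

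Also $d_j=i\delta+O(\rho)$, $\sum_j\pi_j=1$ and, for large $m$, $\sum_j|\pi_j|\le4$. By (10) and (11),

$$\ell_j=L^{v_k}+\zeta_j+O(\delta)=L^a+Z_j+O(w), \tag{16}$$

where $\zeta_j=2\int\chi_j\,dW$ and $Z_j=D(a,v_k)+\zeta_j$. Define $d'_j,\ell'_j,\zeta'_j$ in the same way from the primed thresholds, and put

$$z=w+\sup_{a\le y\le a+2w}|L^y-L^a|+\max_j|\zeta_j|+\max_j|\zeta'_j| .$$

Then $Z_j$, $\ell_j-x$, $\ell'_j-x$ and $\lambda_b-x$ are all $O(z)$.

As a process, $z$ has order $(\sqrt w,\frac12)$ at $(a,w)$. For the supremum, this follows from Kolmogorov's chaining inequality, since (10) and Lemma 2(i) give

$$\|L_\tau^y-L_\tau^{y'}\|_p\le C|y-y'|^{1/2}\|L_\tau^a+w\|_{p/2}^{1/2},\qquad y,y'\in[a,a+2w].$$

For the maxima, it follows from Lemma 2(i) and $m^{1/p}\sqrt\delta\le\sqrt w$.

Call the block *near* if $a_b$ is $w$-near. For such a block, Lemma 2(iv) with $\kappa=1/12$ gives $z=\Xi_b\sqrt w\,x^{5/12}$. By Young's inequality,

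$$e_b:=\frac{z^3}{x^2}+\frac{wz}x+\delta\le\delta\big(1+\Xi_b^3+\Xi_b^{21}+2x^{-7/8}\big).$$

Lemmas 2(iv) and 3 now yield

$$\Big\|\sum_{b\text{ near}}we_b\Big\|_2\le C\delta. \tag{17}$$

*Step 2: the spread within a block.* Write $Z_j=2\int h_j\,dW$. The integrand $h_j$ takes only the values $0$ and $1$. It equals $1$ when $W\in(a,v_k]$ and $0$ when $W\notin(a,u_{k+i}]$. Let $\bar Z=\sum_j\pi_jZ_j$ and $\bar h=\sum_j\pi_jh_j$. By Itô's formula,

$$\sum_j\pi_j(Z_j-\bar Z)^2=M_b+4\int_0^V\bar h(1-\bar h)\,dt,$$

where $M_b=\sum_j\pi_j(Z_j^2-\langle Z_j,Z_j\rangle)-(\bar Z^2-\langle\bar Z,\bar Z\rangle)$. By Lemma 2, $M_b$ lives at $(a,w)$ and has order $(w,1)$ there.

Suppose that $W_t=y\in(a,a+2w]$. The contributions to $\bar h_t$ from the $k$ with $v_k\ge y$ telescope. At most three other values of $k$ contribute, each by $O(\delta/w)$. Hence

$$\bar h_t=(1-(y-a)/w)^++O(\delta/w).$$

For other values of $W_t$ we have $\bar h_t=0$. Since $4\int_0^1y(1-y)\,dy=\frac23$, the occupation formula gives

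$$4\int_0^V\bar h(1-\bar h)\,dt=\tfrac23wx+O(wz+\delta x).$$

Put $\Sigma_b=\sum_j\pi_j(\ell_j-\lambda_b)^2$. By (16), it differs from $\sum_j\pi_j(Z_j-\bar Z)^2$ by $O(wz)$. Therefore

$$\frac{\Sigma_b}x=\frac{M_b}x+\frac23w+O(e_b). \tag{18}$$

*Step 3: expansion of $\Phi_b$.* We claim that for every near block and all $U\le\tilde U\le U'$,

$$\Phi_b(U)=\frac{w^2}{w_b}\Big(\lambda_b-\frac{M_b}{x_b}\Big)+O(we_b), \tag{19}$$

$$|\Phi_b(\tilde U)-\Phi_b(U)|\le C\delta^2\sum_j(U'_j-U_j)+Cwe_b. \tag{20}$$

Suppose first that $z\le c_*x$, where $c_*$ is a small absolute constant. For large $m$, every number in $[U_j,U'_j]$ is then within three percent of $x/(2i\delta)$. On this box of arrays, the maximum in (7) equals $H_{b,2}-H_{b,1}$ and is at least $w/x$. The partial derivatives of $\Phi_b$ are thus $O(w^2(x/w)^2(\delta/x)^2)=O(\delta^2)$, which gives (20).

At the array $U$ we have $H_{b,2}-H_{b,1}=2w_b\sum_j\pi_j/\ell_j$. Expand $1/\ell_j$ around $\lambda_b$. The linear terms cancel, and

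$$\Big(\sum_j\frac{\pi_j}{\ell_j}\Big)^{-1}=\lambda_b-\frac{\Sigma_b}{\lambda_b}+O\Big(\frac{z^3}{x^2}\Big)=\lambda_b-\frac{\Sigma_b}x+O\Big(\frac{z^3}{x^2}\Big).$$

Insert (18). The term $\frac23w$ cancels the correction in (7) up to $O(w\rho)$, and (19) follows.

Suppose next that $z>c_*x$. Then $z$ and $z^2/x$ are $O(e_b)$, and $\lambda_b=O(z)$. By (18), $M_b/x=O(e_b)$. The second argument of the maximum in (7) gives

$$0\le\Phi_b(\tilde U)\le4w\delta\max_jU'_j+w^2=O(wz).$$

So (19) and (20) hold in this case too.

In a block that is not near, all counts vanish, and so do $\lambda_b$ and $M_b$.

*Step 4: the sum of (19) over blocks.* The martingale $w^2M_b/w_b$ has order $(w^2,1)$. By Lemma 4,

$$\Big\|\sum_b\frac{w^2}{w_b}\frac{M_b}{x_b}\Big\|_2\le Cw^{3/2}=C\delta .$$

In $\sum_bw^2\lambda_b/w_b$, substitute the first expression in (16). Each $\ell_j$ has a coefficient of size $O(\delta)$, and only a bounded number of the $\chi_j$ are nonzero at any time. So the $\zeta_j$ add up to a stochastic integral with integrand $O(\delta)$. The remainders add up to $O(\delta(1+|\mathcal R|))$. Both have $L^2$ norm $O(\delta)$.

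What is left is $\int L^y\,\nu(dy)$, where $\nu$ puts the mass $(w/w_b)^2(u_{k+2}-u_{k+1})$ at $v_k$, for $k$ in block $b$. The total mass of a block is

$$\frac{w^2}{w_b}=w-(w_b-w)+\frac{(w_b-w)^2}{w_b}.$$

By (15), the middle terms sum to $O(\rho)$ over any run of consecutive blocks. The last term is $O(\rho^2/w)=O(\delta w)$. Within a block, $l$ consecutive atoms have total mass $l\delta+O(\rho)$. It follows that, for every bounded interval $I$,

$$\big|\nu(I)-|I|\big|\le C\delta(1+|I|).$$

Let $\Psi$ have second derivative $\nu(dy)-dy$, with $\Psi(0)=\Psi'_-(0)=0$. Then $|\Psi'_-(y)|\le C\delta(1+|y|)$. Since $\int L^y\,dy=V$, the Itô–Tanaka formula gives

$$\int L^y\,\nu(dy)-V=2\Psi(W_V)-2\int_0^V\Psi'_-(W)\,dW,$$

which has $L^2$ norm $O(\delta)$. Together with (17), this proves that $\|\Phi(U)-V\|_2\le C\delta$.

*Step 5: the sum of (20) over blocks.* By (10) and (11), $\ell'_j=L^{v_k}+D(v_k,v'_k)+\zeta'_j+O(\delta)$. Sum over the indices of all blocks, and treat the stochastic integrals and remainders as in Step 4. Up to a variable of $L^2$ norm $O(\delta)$, we obtain

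$$2\delta^2\sum_j(U'_j-U_j)=\sum_j\delta^2\Big(\frac1{d'_j}-\frac1{d_j}\Big)L^{v_k}.$$

The coefficient of $L^{v_k}$ lies between $0$ and $C(g_k+g_{k+i})$. Now (12) and (17) complete the proof. $\square$

**Proof of Theorem 1.** Both $\hat V_{n,m}$ and $V$ lie in $[0,K^2]$, so we may assume that $m$ exceeds any given absolute constant. The condition on $m$ says that $\alpha\le\rho$. Define

$$u(c)=\inf\{x:f(x)>c\},\qquad v(c)=\sup\{x:f(x)<c\}.$$

Both functions are nondecreasing, and by (3) both lie within $\alpha$ of $c$. With $\varepsilon=\delta^2$, put

$$u_k=u(c_k+\varepsilon)+2\varepsilon,\quad u'_k=u(c_k-2\varepsilon),\quad v_k=v(c_k-\varepsilon)-2\varepsilon,\quad v'_k=v(c_k+2\varepsilon).$$

These numbers are within $\alpha+3\varepsilon\le2\rho$ of $c_k$. Let $U(s)$ and $U'(s)$ be the corresponding arrays of upcrossing counts of $X$ on $[0,1]$. We first show that, with high probability,

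$$U(s)\le\hat U(s)\le U'(s). \tag{21}$$

Let $\Omega_n$ be the event that every window average of $Y_{t_i}-f(X_{t_i})$ is at most $\varepsilon$ in absolute value, and that $|X_t-X_{t'}|\le\varepsilon$ whenever $|t-t'|\le2/\sqrt n$. By (4), (5), the sub-Gaussian Hoeffding inequality and the exponential inequality for continuous martingales,

$$\mathrm P(\Omega_n^c)\le Cn\exp(-c\varepsilon^2\sqrt n)=Cn\exp(-c\sqrt n/m^{12}).$$

On $\Omega_n$, if $\bar Y_l\ge c_k$, then $f(X_t)>c_k-2\varepsilon$ at some time $t$ of window $l$, and so $X_t\ge u'_k$. Similarly, $\bar Y_l\le c_k$ forces $X_t\le v'_k$ at some time of the window. This proves the second inequality in (21), for any $f$.

Suppose that $f$ is nondecreasing, and assign to each time $t$ the window containing $t_{\lfloor nt\rfloor}$. On $\Omega_n$, if $X_t\ge u_k$, then $f(X)>c_k+\varepsilon$ throughout this window, so its average exceeds $c_k$. Similarly, if $X_t\le v_k$, its average is below $c_k$. Thus (21) holds on $\Omega_n$.

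For a general $f$, right continuity provides a nonempty open interval $O_k^+\subset(u_k-2\varepsilon,u_k)$ on which $f>c_k+\varepsilon$. It also provides a nonempty open interval $O_k^-\subset(v_k,v_k+3\varepsilon)$ on which $f<c_k-\varepsilon$. Each upcrossing of $[v_k,u_{k+i}]$ by $X$ contains a nondegenerate time interval spent in $O_k^-$, followed by one spent in $O^+_{k+i}$. There are finitely many upcrossings in all. Almost surely, therefore, each of these time intervals contains a whole window once $n$ is large. For each $s$, it follows that the probability of (21) tends to one.

Put $\mathcal E_s=\max_{U(s)\le\tilde U\le U'(s)}|\Phi(\tilde U)-V|$. Then

$$\mathrm E|\hat V_{n,m}-V|\le\frac1\delta\int_0^\delta\big\{\mathrm E\mathcal E_s+K^2\,\mathrm P(\text{(21) fails})\big\}\,ds. \tag{22}$$

By Girsanov's theorem, $X$ is a martingale under an equivalent measure $\tilde{\mathrm P}$ with $\tilde{\mathrm E}(d\mathrm P/d\tilde{\mathrm P})^2\le e^{K^4}$. Under $\tilde{\mathrm P}$, the Dambis–Dubins–Schwarz theorem gives $X_t=X_0+W_{\langle X,X\rangle_t}$, and $V\le K^2$ is a stopping time of the time-changed filtration. The time change does not affect upcrossing counts. Proposition 1, with all levels translated by $-X_0$, and the Cauchy–Schwarz inequality give

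$$\mathrm E\mathcal E_s\le C\delta+C\sum_kg_k(s)e^{-|k\delta-X_0|}.$$

Finally,

$$\int_0^\delta\{u(c_k+\varepsilon)-u(c_k-2\varepsilon)\}\,ds=\int_{-2\varepsilon}^{\varepsilon}\{u(k\delta+\delta+y)-u(k\delta+y)\}\,dy\le3\varepsilon(\delta+2\alpha),$$

and likewise for $v$. Hence $\delta^{-1}\int_0^\delta g_k(s)\,ds\le C\varepsilon$. The first term of (22) therefore contributes at most $C\delta+C\varepsilon/\delta\le Cm^{-3}$.

The second term contributes at most $K^2\mathrm P(\Omega_n^c)$ when $f$ is nondecreasing, which proves (b). In general it tends to zero by dominated convergence, which proves (a). $\square$

## 3. The limits of robustness

### 3.1. What no estimator can do

One might expect the loss from $\alpha$ to $\alpha^{6/7}$ to be caused by the jumps and oscillations that $\mathcal P(\alpha)$ allows. In fact it occurs within the smooth setting of [11], and even if $f(X)$ is observed continuously and without error.

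**Theorem 2.** *There are absolute constants $c,C,\alpha_0>0$ such that for each $\alpha\le\alpha_0$ there is a family $\mathcal F(\alpha)\subset\mathcal P^\uparrow(\alpha)$ with the following properties.*

*(a) In each member, $\mu=0$, $\sigma_t$ is a smooth function of $X_t$, $f$ is infinitely differentiable, and $|f'-1|+|\sigma_t-1|\le C\alpha^{3/7}$.*

*(b) For every sequence of estimators $T_n$,*

$$\inf_n\ \sup_{\mathcal F(\alpha)}\mathrm E|T_n-V|\ge c\alpha^{6/7}\qquad\text{and}\qquad\sup_{\mathcal F(\alpha)}\ \limsup_{n\to\infty}\mathrm E|T_n-V|\ge c\alpha^{6/7}.$$

*The errors $Y_{t_i}-f(X_{t_i})$ may be taken to be zero, or i.i.d. with any fixed centered law allowed by (5).*

Combining Theorems 1 and 2, we obtain, as $\alpha\to0$,

$$\inf_{(T_n)}\ \sup_{\mathcal P(\alpha)}\ \limsup_{n\to\infty}\mathrm E|T_n-V|\asymp\alpha^{6/7}.$$

By (9), the finite-sample minimax risk over $\mathcal P^\uparrow(\alpha)$ has the same order whenever $n/\log^4n\ge\alpha^{-48/7}$.

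The second derivatives of $f$ in $\mathcal F(\alpha)$ grow like $\alpha^{-1/7}$. The theorem therefore says nothing about classes with a fixed bound on $f''$.

### 3.2. What quadratic estimators cannot do

Call an estimator *quadratic* if it has the form

$$T=a_0+\sum_{i,j=1}^na_{ij}(Y_{t_i}-Y_{t_{i-1}})(Y_{t_j}-Y_{t_{j-1}}),$$

with nonrandom coefficients that may depend on $n$ and $\alpha$. This covers realized volatility at any sampling frequency, the TSRV, the multiscale estimator, realized kernels and pre-averaging, each with any nonrandom tuning.

**Theorem 3.** *For every $\alpha\in(0,1)$, every $n$ and every quadratic estimator $T$,*

$$\sup_{\mathcal P^\uparrow(\alpha)}\mathrm E|T-V|\ge\frac{\alpha^{2/3}}{10}.$$

*The bound holds already for models with no drift, constant volatility, analytic $f$ and no random error.*

### 3.3. Proofs of Theorem 2 and Theorem 3

**Proof of Theorem 2.** In all the models below, the data are obtained from the path of $Z=f(X)$ by the same sampling and the same additive errors. It is therefore enough to consider randomized estimators based on that path. Constants in this proof are absolute.

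*The family.* Fix a smooth nonzero function $\psi$ with compact support in $(0,1)$, with $0\le\psi\le1$ and $\psi(1-y)=\psi(y)$. Let $A\ge1$ be a constant to be chosen, and put

$$h=(A\alpha)^{4/7},\qquad\eta=\alpha/h,\qquad G=\alpha/h^2 .$$

Then $\eta=A^{-4/7}\alpha^{3/7}$ and $G^4h=A^{-4}$. For small $\alpha$ we have $h\le1$ and $G^2h\le1$. For $\theta\in\{-1,1\}^{\mathbb Z}$, define

$$F_\theta(z)=z+\alpha\sum_b\theta_b\,\psi(z/h-b).$$

For small $\alpha$, $\frac12\le F'_\theta\le\frac32$, and $F_\theta$ maps each cell $I_b=[bh,(b+1)h)$ onto itself. Let $Z$ solve

$$dZ_t=g_\theta(Z_t)\,dt+dB_t,\qquad Z_0=0,\qquad g_\theta=-F''_\theta/(2F'_\theta).$$

Put $X=F_\theta(Z)$ and $f=F_\theta^{-1}$. Then $dX_t=F'_\theta(Z_t)\,dB_t$, $Z=f(X)$, and (3) holds.

The family $\mathcal F(\alpha)$ consists of these models and the null model $X=Z=B$, in which $V=1$. Part (a) is immediate.

*The volatilities are separated.* Define $V_\alpha$ by

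$$\frac1{V_\alpha}=\frac1h\int_{I_b}\frac{dz}{F'_\theta(z)}=\int_0^1\frac{dy}{1-\eta^2\psi'(y)^2}.$$

The second equality uses the symmetry of $\psi$, and it shows that $V_\alpha$ depends on neither $b$ nor $\theta$. Clearly $c\eta^2\le1-V_\alpha\le C\eta^2$.

Let $\Psi(0)=0$ and $\Psi'(x)=2\int_0^{f(x)}(F'_\theta-V_\alpha/F'_\theta)\,dz$. The integrand is $O(\eta)$ and has integral zero over each cell, so $|\Psi'|\le C\alpha$. Also $\frac12\Psi''(X_t)\sigma_t^2=\sigma_t^2-V_\alpha$. Itô's formula gives $V-V_\alpha=\Psi(X_1)-\int_0^1\Psi'(X)\,dX$, and hence

$$\mathrm E_\theta|V-V_\alpha|\le C\alpha. \tag{23}$$

*The observations are not separated.* Give the $\theta_b$ independent symmetric signs. Let $\bar{\mathrm P}$ be the resulting law of $Z$, and let $\mathrm P_0$ be Wiener measure. Put $\hat g_t=\mathrm E(g_\theta(Z_t)\mid Z_u,\,u\le t)$, which is bounded. By the innovation theorem, $Z_t-\int_0^t\hat g_u\,du$ is a Brownian motion in the filtration of $Z$. Girsanov's theorem then gives

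$$\mathrm{KL}(\bar{\mathrm P}\,\|\,\mathrm P_0)=\tfrac12\,\mathrm E\int_0^1\hat g_t^2\,dt$$

(see Liptser and Shiryaev [15], Section 7.4).

On $I_b$, the drift $g_\theta$ depends only on $\theta_b$. Call its two versions $g_\pm$. They satisfy

$$g_\pm(z)=\mp\tfrac12G\,\psi''(z/h-b)+O(G^2h).$$

The likelihood of $\theta$ factorizes over the cells. The posterior mean of $\theta_b$ at time $t$ is therefore $\tanh(\Lambda_b(t)/2)$, where

$$\Lambda_b(t)=\int_0^t\big(1_{I_b}(g_+-g_-)\big)(Z)\,dZ-\frac12\int_0^t\big(1_{I_b}(g_+^2-g_-^2)\big)(Z)\,du .$$

It follows that $|\hat g_t|\le CG|\Lambda_b(t)|+CG^2h$ when $Z_t\in I_b$.

Let $J_b$ be the time that $Z$ spends in $I_b$, which is also the time that $X$ spends there. The occupation formula for the martingale $X$ and (12) give $\|J_b\|_4\le Che^{-|b|h}$. By the BDG inequality,

$$\big\|\sup_t|\Lambda_b(t)|\big\|_4\le C(G\sqrt h+G^2h)\le CG\sqrt h .$$

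Therefore

$$\mathrm{KL}(\bar{\mathrm P}\,\|\,\mathrm P_0)\le CG^2\sum_b\|J_b\|_2\,\big\|\sup_t|\Lambda_b(t)|\big\|_4^2+CG^4h^2\le CG^4h=CA^{-4}.$$

Choose $A$ so that this is at most $\frac12$. By Pinsker's inequality, the total variation distance between $\bar{\mathrm P}$ and $\mathrm P_0$ is then at most $\frac12$.

*Conclusion.* We have $|T_n-1|+|T_n-V_\alpha|\ge1-V_\alpha$ pointwise. Integrate this against $\min(d\mathrm P_0,d\bar{\mathrm P})$ and use (23). With $d\theta$ denoting the law of the signs, we get, for small $\alpha$,

$$\mathrm E_0|T_n-V|+\int\mathrm E_\theta|T_n-V|\,d\theta\ge\tfrac12(1-V_\alpha)-C\alpha\ge c\alpha^{6/7}.$$

This proves the first inequality in (b). For the second, we may truncate $T_n$ to $[0,K^2]$, which does not increase any risk. Now let $n\to\infty$ and apply the reverse Fatou lemma. $\square$

**Proof of Theorem 3.** Take $(a_{ij})$ symmetric, and let $R$ be the supremum in the theorem. In the null model $Y=X=B$ we have $V=1$, and $T$ has standard deviation

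$$s_0=\frac{\sqrt2}n\Big(\sum_{i,j}a_{ij}^2\Big)^{1/2}.$$

A Gaussian polynomial $\xi$ of degree two satisfies $\|\xi\|_4\le3\|\xi\|_2$ (Janson [9], Theorem 5.10). By Hölder's inequality, $\|\xi\|_2\le9\|\xi\|_1$. Applied to $\xi=T-1$, this gives $s_0\le9R$.

For the alternatives, put $h=\alpha^{2/3}$, $\sigma^2=(1+h/2)^{-1}$ and

$$X=\sigma B,\qquad Y=f(X),\qquad f(x)=x+\alpha\sin(x/h+\phi).$$

These models belong to $\mathcal P^\uparrow(\alpha)$, and $1-V=1-\sigma^2\ge h/3$. Let $\bar{\mathrm E}$ denote expectation with $\phi$ uniform on $[0,2\pi]$, and put $\lambda=\sigma^2/(2h^2)$. Then

$$\bar{\mathrm E}Y_tY_u=\sigma^2(t\wedge u)+\tfrac12\alpha^2e^{-\lambda|t-u|}.$$

Since $\sigma^2+\alpha^2\lambda=1$, taking increments in both variables gives

$$\bar{\mathrm E}(Y_{t_i}-Y_{t_{i-1}})(Y_{t_j}-Y_{t_{j-1}})=\frac{1_{\{i=j\}}}n-q_{ij},\qquad 
q_{ij}=\frac{\alpha^2\lambda^2}2\int_{t_{i-1}}^{t_i}\!\int_{t_{j-1}}^{t_j}e^{-\lambda|t-u|}\,du\,dt .$$

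By the Cauchy–Schwarz inequality,

$$\sum_{i,j}q_{ij}^2\le\frac{\alpha^4\lambda^3}{4n^2}\le\frac1{32n^2},$$

and therefore $|\bar{\mathrm E}T-\mathrm E_0T|\le s_0/8$. It follows that

$$\frac h3\le|1-\mathrm E_0T|+|\mathrm E_0T-\bar{\mathrm E}T|+|\bar{\mathrm E}T-\sigma^2|\le2R+\frac98R .$$

Hence $R\ge8h/75>\alpha^{2/3}/10$. $\square$

## 4. Conclusion

Li and Mykland [11] found that the deterministic part $f$ of the contamination decides which volatility the TSRV estimates. Under conditions (4) and (5), a bound $\alpha$ on the size of this distortion is enough for sufficiently frequent data to determine the volatility of the latent price to order $\alpha^{6/7}$, and in the worst case no better. The order is the same for smooth increasing $f$ as for arbitrary right-continuous $f$. It cannot be reached by any nonrandom tuning of the usual quadratic estimators.

Our results concern rates, and our estimator needs an upper bound on $\alpha$. We have not determined the best dependence on $n$ in (9), the limit law of the estimator or the sharp constant.
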